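# Transitive Packing with Path and Clique Rules: Integrality Gaps Are Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many transitive packing problems arise by imposing a few fixed rules on all tuples of vertices of a graph or digraph. We study two classes of such problems. One is given by finitely many path rules, which generalize the transitivity of a digraph, and the other by finitely many forbidden colored and oriented cliques. Assuming the Unique Games Conjecture, we prove for every problem in either class that every gap between the integer program and its initial linear relaxation is, up to an arbitrarily small error, an NP-hard gap. The integrality ratio is therefore the exact threshold for approximating the optimal value. For instances without forbidden variables, we show unconditionally that the gap survives $N^\kappa$ rounds of Gomory–Chvátal cuts, where $N$ is the number of variables and $\kappa>0$ depends on the gap and the error. We give two applications, whose hardness parts assume the conjecture. For nonnegative weights, the maximum weight transitive subdigraph problem has a threshold $\gamma$, given by a limit formula, with $9/4\le\gamma\le 8-4\sqrt2$. Deleting an edge set of minimum weight to destroy all copies of $K_r$ has threshold exactly $\lfloor r^2/4\rfloor$.

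**Key words.** transitive packing, integrality gap, hardness of approximation, Gomory–Chvátal cut, transitive subdigraph, extension of partial automorphisms

**AMS subject classifications.** 90C27, 90C57, 68Q17

## 1. Introduction

Packing constraints that can be compensated by choosing a further element occur throughout combinatorial optimization. Müller and Schulz [23] gave them a common form, the *transitive packing problem*

$$
\begin{aligned}
\text{maximize}\quad & cx\\
\text{subject to}\quad & x(H)-x(\operatorname{tr}(H))\le |H|-1\quad\text{for all } H\in\mathcal H,\\
& x \text{ binary}.
\end{aligned}
\tag{1.1}
$$

Here $\mathcal H$ is the edge set of a hypergraph, and $\operatorname{tr}(H)$ is the set of *transitive elements* of the edge $H$. They derived large classes of cutting planes for (1.1), separated some of them in polynomial time, and asked when the initial linear relaxation is exact. We consider the quantitative question behind this work: by how much can cutting planes, or any other efficient method, improve on the initial relaxation in the worst case?

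In the motivating examples, the variables are the arcs of a digraph and the constraints are *all* copies of a fixed pattern. Algorithms can exploit this. For instance, a random directed cut gives a 4-approximation for the transitive subdigraph problem, although general node packing has no constant factor approximation unless P = NP. The same feature obstructs reductions: they cannot choose their constraints freely, and a pair of vertices carries only boundedly many variables.

We remove this obstruction for *path models* and *clique models*, defined in section 2. Our main result, Theorem 2.3, says that under the Unique Games Conjecture (UGC) of Khot [16] every integrality gap of such a model is an NP-hard gap. It covers weights of either sign and, for path models, nonnegative weights on a prescribed set of admissible arcs. A proof of the UGC has been announced in [24]. We nevertheless state the hypothesis wherever it is used.

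Section 3 introduces *systems*, in which arcs may be parallel and constraints may be selected at will. Section 4 contains the central step: systems of bounded degree and depth can be simulated by genuine instances of proportional size. Section 5 gives the reductions from unique games. In section 6 we show, without any complexity assumption, that the inequalities of [23] leave the worst-case gap of unrestricted instances unchanged. Section 7 treats the transitive subdigraph and the $K_r$-free subgraph polytopes.

Gaps have been converted into hardness in other settings. Raghavendra [25] did so for semidefinite relaxations of constraint satisfaction problems over finite domains, and Guruswami et al. [10] for ordering problems. Closest to our work is the theorem of Kumar, Manokaran, Tulsiani, and Vishnoi [20] on linear relaxations of monotone packing and covering problems; see also [11]. It needs freely chosen constraints, so it does not apply to our models. Chekuri and Madan [4] and Lee [21] prove related results for directed cut problems.

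For the transitive subdigraph problem on general digraphs, the best earlier factor that we know of is 4 [2, 13]. For $K_r$-deletion, the upper bound $\lfloor r^2/4\rfloor$ on the integrality ratio goes back to Krivelevich [19] for $r=3$ and to Yuster [27] in general. Kortsarz, Langberg, and Nutov [18] gave matching lower bounds for $r=3$. We know of none for $r\ge4$.

## 2. Path models and clique models

Let $\Sigma$ be a finite set of symbols. An *atom* on a set $V$ is an expression $R(u,v)$ with $R\in\Sigma$ and $u,v\in V$. It is a *loop* if $u=v$. Atoms will be the variables of (1.1). We call the elements of an edge $H$ its *premises*.

**Definition 2.1.**

(i) A *path rule* has premises $R_1(v_0,v_1),\dots,R_r(v_{r-1},v_r)$, where $r\ge2$, and the transitive element $R_0(v_0,v_r)$. A *path model* is a finite set of path rules. On a set $V$, it imposes one constraint (1.1) for each rule and each substitution of elements of $V$, not necessarily distinct, for $v_0,\dots,v_r$. Constraints whose transitive element is also a premise are omitted.

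(ii) A *clique rule* has $r\ge3$ vertices, exactly one premise on each pair of them, and no transitive element. A *clique model* is a finite set of clique rules. Here loops are omitted, substitutions are injective, and a symbol may be declared symmetric, so that $R(u,v)=R(v,u)$.

We assume that no clique rule properly contains a copy of another, since its constraints would be redundant.

A path model can be read as a context-free grammar with productions $R_0\to R_1\cdots R_r$. The smallest feasible superset of a set $T$ of atoms is its *closure*. It contains $R(u,v)$ if and only if $T$ contains a walk from $u$ to $v$ whose word of symbols is derivable from $R$.

**Definition 2.2.** A *weighted instance* $I$ consists of a finite set $V$ and rational weights $c$ on the atoms, with $\|c\|_1=1$ and $c=0$ on loops. A *restricted instance* of a path model has, in addition, $c\ge0$ and a set of *forbidden* atoms. These are not loops, have weight zero, and are fixed to zero. We write $\operatorname{opt}(I)$ for the integer optimum, $\operatorname{lp}(I)$ for the optimum over $0\le x\le1$, and $c^+(I)$ for the sum of the positive weights.

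*The transitive subdigraph problem.* Take one symbol and the rule $R\to RR$. A restricted instance asks for a transitive subdigraph of maximum weight in a given digraph. A weighted instance is an instance of the preordering problem [13].

*Context-free reachability.* Every context-free grammar whose right-hand sides have length at least two is a path model. For example, the rules $D_k\to D_iD_j$ for $i+j\le k\le m$ express the triangle inequality for directed distances up to $m$.

*Forbidden cliques and tournaments.* One symmetric symbol and the rule $K_r$ give the $K_r$-free subgraph problem. One ordinary symbol gives the subdigraphs that avoid a fixed finite list of tournaments on at least three vertices.

**Theorem 2.3.** *Assume the UGC. Let $I$ be a weighted instance of a path or clique model, or a restricted instance of a path model. Let $0<2\varepsilon<\operatorname{lp}(I)-\operatorname{opt}(I)$. Among instances $J$ of the same model and kind with $c^+(J)=c^+(I)$, it is NP-hard to distinguish*

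$$\operatorname{opt}(J)\ge\operatorname{lp}(I)-\varepsilon\qquad\text{from}\qquad\operatorname{opt}(J)\le\operatorname{opt}(I)+\varepsilon .$$

Each problem also has a minimization form, with objective $c^+-cx$. For $c\ge0$, this is the weight of the deleted atoms. The *integrality ratio* of either form is the supremum, over all instances, of the factor between its linear and integer optima. Letting $\varepsilon$ tend to zero in Theorem 2.3 gives the following.

**Corollary 2.4.** *Assume the UGC. Fix a path or clique model and its maximization or minimization form. Consider all weighted instances, or those with $c\ge0$, or (for a path model) the restricted instances, and let $\rho$ be their integrality ratio. The linear relaxation approximates the optimal value within the factor $\rho$. Approximating it within any constant factor in $[1,\rho)$ is NP-hard.*

## 3. Systems

From now on, a path or clique model is fixed.

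**Definition 3.1.** A *system* $G$ has a finite set of nodes, partitioned into layers $1,\dots,n$, and a finite set $E$ of arcs, each leading from a lower to a higher layer. Parallel arcs are allowed. An arc from $u$ to $v$ carries an atom on these two nodes; in a path model, this atom has the form $R(u,v)$. Every arc is a variable of its own, and the rational weights satisfy $\|c\|_1=1$. In addition, there is a list of constraints.

(i) In a *weighted system*, each constraint is a set of arcs that form a copy of a rule, with one arc for each atom of the rule. The list need not contain all copies.

(ii) In a *restricted system* of a path model, $c\ge0$, and each constraint is a *banned path*. This is a directed path with at least two arcs whose word is derivable from some symbol. All its arcs are premises, and it has no transitive element.

We define $\operatorname{opt}(G)$, $\operatorname{lp}(G)$, and $c^+(G)$ by means of (1.1).

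To make an instance of a path model acyclic, we use a theorem of Kallenberg [15, Theorem 7.15]. Suppose that the law of a finite-valued random array $(S_{ij})_{i<j}$, indexed by pairs of natural numbers, is invariant under all increasing maps $\mathbb N\to\mathbb N$. Then the array has the law of $(f(\xi,\xi_i,\xi_j,\xi_{ij}))_{i<j}$, where $f$ is measurable and all the $\xi$'s are independent and uniform on $[0,1]$.

**Lemma 3.2.** *For every instance $I$ and every $\varepsilon>0$, there is a system $G$ of the same kind with $c^+(G)=c^+(I)$, $\operatorname{lp}(G)\ge\operatorname{lp}(I)$, and $\operatorname{opt}(G)\le\operatorname{opt}(I)+\varepsilon$.*

*Proof.* For a clique model, put each vertex into a layer of its own and list all constraints.

For a path model, consider the nodes $V\times\{1,\dots,m\}$ and all atoms $R((u,i),(v,j))$ with $i<j$, subject to all copies of the rules. Such an atom is forbidden if $R(u,v)$ is. Given a probability distribution $\omega$ on the pairs $i<j$, give it the weight $\omega_{ij}c_{R(u,v)}$. Every fractional solution of $I$ lifts to this problem with the same value. We claim that the integer optimum is at most $\operatorname{opt}(I)+\varepsilon$ for some $m$ and some rational $\omega$.

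Suppose not. For a solution $S$, let $S_{ij}$ be the set of atoms $R(u,v)$ with $R((u,i),(v,j))\in S$. By the minimax theorem, for every $m$ there is a random solution with $\mathbb E\,c(S_{ij})\ge\operatorname{opt}(I)+\varepsilon$ for all $i<j$. Apply Ramsey's theorem to the rounded laws of the finite subarrays and pass to a limit. This gives an infinite, almost surely feasible array with the same bound, whose law is invariant under increasing maps. Let $f$ represent it.

Now take independent uniform variables $\xi$, $\xi_a$, and $\xi_{ab}$, for all nodes $a$ and all ordered pairs $a\ne b$ of $V\times\mathbb N$. For distinct $a=(u,i)$ and $b=(v,j)$, put $R(a,b)$ into $T$ if $R(u,v)\in f(\xi,\xi_a,\xi_b,\xi_{ab})$. Almost surely, $T$ has no forbidden atom and satisfies every rule under injective substitutions. By exchangeability, almost surely every node $a$ has, for each finite set of other nodes, infinitely many twins that are related to this set exactly as $a$ is.

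Replacing inner nodes one at a time by new twins turns any walk in $T$ with distinct ends into a path with the same ends and the same word. Hence the closure of the restriction of $T$ to $V\times\{1\}$ adds only loops. It is thus a solution of $I$ of expected weight $\mathbb E\,c(S_{12})>\operatorname{opt}(I)$. This contradiction proves the claim, and with it the weighted case.

In the restricted case, delete the forbidden atoms and ban every path that derives one. Summing constraints along a derivation shows that the fractional solution stays feasible. An arc set without banned paths has a feasible closure of no smaller weight, so the integer optimum does not increase. ∎

## 4. From systems to instances

We replace each node $u$ of a system by a set $\{u\}\times B$ and each arc by a bipartite graph of atoms, its *lifts*. The weight of an arc is divided equally among its lifts, and all other atoms get weight zero. This preserves $c^+$. The lifts must be sparse enough to create no unintended constraints. They must also be entangled enough that every solution averages to a solution of the system.

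For a real matrix $Z$, let $\|Z\|_\square$ be the maximum of $|\operatorname{avg}_{a,b}Z(a,b)f(a)g(b)|$ over all functions $f,g$ with values in $[0,1]$.

### 4.1. Weighted systems

**Theorem 4.1.** *Fix $n$, $\Delta$, and $\varepsilon>0$. Given a weighted system $G$ with at most $n$ layers and maximum degree at most $\Delta$, one can construct in polynomial time a weighted instance $\widehat G$ on $V(G)\times B$, with $|B|$ bounded, such that $c^+(\widehat G)=c^+(G)$ and*

$$\operatorname{lp}(\widehat G)\ge\operatorname{lp}(G),\qquad \operatorname{opt}(G)\le\operatorname{opt}(\widehat G)\le\operatorname{opt}(G)+\varepsilon .$$

In this subsection, "bounded" means bounded in terms of the model, $n$, $\Delta$, and $\varepsilon$. We obtain $B$ from a theorem of Herwig and Lascar. A relational structure is *$\mathcal F$-free* if no member of $\mathcal F$ has a homomorphism to it.

**Theorem 4.2** (see [12, Theorem 3.2]). *Let $\mathcal F$ be a finite set of finite structures in a finite relational language. Let $A$ be a finite substructure of an $\mathcal F$-free structure in which every isomorphism between substructures of $A$ extends to an automorphism. Then $A$ is a substructure of a finite $\mathcal F$-free structure $B$ with the same property.*

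By Fraïssé's theorem, the hypothesis holds if $A$ belongs to a class of finite $\mathcal F$-free structures that is closed under substructures and amalgamation.

*Types.* Color the arcs of $G$ with boundedly many colors, so that distinct arcs with ends at distance at most 2 get different colors. Let the color of an arc also record the layers of its ends and the symbol and orientation of its atom.

In a clique model, the *type* of an arc $e$ consists of its color and the family of color sets of the constraints that contain $e$.

In a path model, call a path *derivable from $e$* if it arises from $e$ by repeatedly replacing an arc by the premises of a constraint whose transitive element it is. Let $D(e)$ be the set of color words of these paths, including $e$ itself. The *type* of $e$ consists of its color and $D(e)$.

A *pattern* is the set of types of a constraint, or a single type. The nodes of a constraint lie in distinct layers, so its pattern determines its shape. The number of possible types and patterns is bounded.

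*The structure $A$.* Let $m$ and $M$ be large integers. Each point of $A$ belongs to one layer, marked by a unary relation, and there is a binary relation $E_\tau$ for each type $\tau$. The points are as follows.

- For each pattern there is a *test*. It has a class of $M$ points in each layer that the pattern touches. For each type $\tau$ of the pattern, $E_\tau$ contains all pairs between the two corresponding classes.
- For each layer there is one more class of $M$ points, the *pool*. The points of tests and pools are called *ordinary*.
- For each type $\tau$ from layer $i$ to layer $j$, there are sets $U_\tau$ in layer $i$ and $U'_\tau$ in layer $j$, each of $m$ *reference points*. The relation $E_\tau$ contains $U_\tau\times U'_\tau$, all pairs from an ordinary point of layer $i$ to $U'_\tau$, and all pairs from $U_\tau$ to an ordinary point of layer $j$.

In a clique model, let $\mathcal F$ consist of the pairs that carry two types and of the typed copies of rules whose set of types is not a pattern. The $\mathcal F$-free structures are closed under amalgamation without new pairs. Moreover, $A$ is $\mathcal F$-free, because no reference point lies in a triangle and no rule properly contains another.

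In a path model, let $\mathcal F$ consist of the typed paths, of length at least one, whose ends form a pair of some type $\tau$ and whose color word is not in $D(\tau)$. We enrich the language with one binary relation for each color word with matching layers. There are finitely many such words. Write $d(a,b)$ for the set of words that hold on $(a,b)$. Consider the layered structures in which these words lead from the layer of $a$ to that of $b$ and

$$d(a,b)\,d(b,c)\subseteq d(a,c),\qquad (a,b)\in E_\tau\ \Rightarrow\ d(a,b)=D(\tau). \tag{4.1}$$

They are $\mathcal F$-free. To amalgamate two of them over a common part $C$, set $d(a,b)=\bigcup_{c\in C}d(a,c)d(c,b)$ for $a$ and $b$ on different sides, and add no typed pairs. This preserves (4.1), since every change of sides passes through $C$.

We make $A$ such a structure as follows. Typed pairs get $D(\tau)$. The other upward pairs of a test get the concatenation of the sets $D(\cdot)$ along the premises between them. For a type $\tau$ from layer $i$ to layer $j$, the following pairs get all words between their layers:

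- pairs from an ordinary point below layer $i$ to $U'_\tau$;
- pairs from $U_\tau$ to an ordinary point above layer $j$;
- pairs from $U_\tau$ to $U'_{\tau'}$, where $\tau'\neq\tau$.

All remaining pairs get the empty set. In a nonempty product $d(a,b)d(b,c)$, the point $b$ is ordinary. If $a$ and $c$ are ordinary too, the three points lie in one test, and (4.1) follows from the definition of $D$. Otherwise $(a,c)$ is one of the pairs that got all words.

In both models, $A$ has two symmetries.

**(S1)** If the classes $C,C'$ of a test are joined by $\tau$, then any permutations of $C\cup U_\tau$ and of $C'\cup U'_\tau$ form an automorphism of the substructure on these points.

**(S2)** Any two ordered pairs of distinct ordinary points of one layer are related by an isomorphism of substructures that fixes all reference points.

*The instance.* Let $B$ be given by Theorem 4.2. There are only boundedly many possibilities for $A$, so $B$ can be looked up in a fixed table. All pairs of type $\tau$ in $A$ lie in one orbit $O_\tau$ of $\operatorname{Aut}(B)$. The lifts of an arc $e$ of type $\tau$ from $u$ to $v$ are the copies of its atom on the pairs $((u,w),(v,w'))$ with $(w,w')\in O_\tau$.

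**Lemma 4.3.** *Every fractional solution $x$ of $G$ extends to a fractional solution $\hat x$ of $\widehat G$ that equals $x_e$ on all lifts of $e$ and vanishes on loops. If $x$ is integral, then so is $\hat x$.*

*Proof.* Since $B$ is $\mathcal F$-free, no pair carries lifts of two different arcs.

In a clique model, set $\hat x=0$ on all atoms that are not lifts. Suppose that lifts of $e_1,e_2,\dots$ form a copy of a rule. Then their types form a pattern. By the definition of its type, $e_1$ lies in a constraint with exactly these colors. Nearby arcs have different colors, so this constraint is $\{e_1,e_2,\dots\}$. Hence $\hat x$ is feasible.

In a path model, set

$$1-\hat x_{R(a,b)}=\min\Big\{1,\ \min_P\sum_{e\in P}(1-x_e)\Big\}, \tag{4.2}$$

where $P$ ranges over the paths of lifts from $a$ to $b$ whose word is derivable from $R$. Concatenating paths shows that $\hat x$ is feasible. A path of lifts with the same ends as a lift of $g$ has its color word in $D(g)$. A path of $G$ is determined by its first node and its colors, so this path lies over a path derivable from $g$. Its sum in (4.2) is therefore at least $1-x_g$, and $\hat x=x_g$ on the lifts of $g$. ∎

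For the converse, the reference points give every ordinary point a signature from which its arcs can be predicted. The argument combines a martingale step familiar from exchangeable arrays [1] with the counting lemma for dense graphs. See [14] for related independence results on infinite homogeneous structures.

**Lemma 4.4.** *If $m$ is large enough, and $M$ is large enough in terms of $m$, then $\operatorname{opt}(\widehat G)\le\operatorname{opt}(G)+\varepsilon$.*

*Proof.* Let $T$ be a solution of $\widehat G$, and let $t_e$ be the fraction of the lifts of $e$ that lie in $T$. Choose $\varphi\in\operatorname{Aut}(B)$ uniformly. For an arc $e$ of type $\tau$ from $u$ to $v$ and a pair $(a,b)$ of type $\tau$ in $A$, let $X_e(a,b)$ indicate that the lift of $e$ on $((u,\varphi a),(v,\varphi b))$ is in $T$. Then $\mathbb EX_e(a,b)=t_e$. Isomorphisms between substructures of $A$ preserve the joint laws of these variables, because they extend to automorphisms of $B$.

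Let $\mathcal R$ be the collection of all variables $X_e$ on pairs of reference points. For a node $u$ and an ordinary point $a$ in its layer, the *signature* $s_u(a)$ lists the values of $X_e$ between $a$ and the reference points, for all arcs $e$ at $u$. It takes at most $2^{\Delta m}$ values.

*Prediction.* Let $(a,b)$ be a pair of type $\tau$ in a test. Let $U^j$ and $U'^j$ consist of the first $j$ points of $U_\tau$ and $U'_\tau$. Let $Y^j$ be the conditional expectation of $X_e(a,b)$, given all other entries of $X_e$ on $(\{a\}\cup U^j)\times(\{b\}\cup U'^j)$. This is a martingale with values in $[0,1]$, so $\|Y^{j+1}-Y^j\|_2^2\le1/m$ for some $j<m$. By symmetry, we can use the same $j$ for all such pairs $(a,b)$, and

$$Y_e(a,b):=Y^j=k_e(\mathcal R,s_u(a),s_v(b))$$

for a function $k_e$, with values in $[0,1]$, that does not depend on the pair or on the test.

Put $Z=X_e-Y_e$ on the two classes of a test. For $a\ne a'$ and $b\ne b'$, the product $Z(a',b)Z(a,b')Z(a',b')$ has absolute value at most 1. It depends only on the entries other than $(a,b)$ on $(\{a,a'\}\cup U^j)\times(\{b,b'\}\cup U'^j)$. By (S1), we may replace $a'$ and $b'$ by the next two reference points. Therefore

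$$\big|\mathbb E\,Z(a,b)Z(a',b)Z(a,b')Z(a',b')\big|\le\|Y^{j+1}-Y^j\|_2\le m^{-1/2}.$$

Two applications of the Cauchy–Schwarz inequality bound $\|Z\|_\square^4$ by the average of this fourfold product over all $a,a',b,b'$. Allowing for the terms with $a=a'$ or $b=b'$, we get

$$\mathbb E\|X_e-Y_e\|_\square\le\delta_1:=(m^{-1/2}+2/M)^{1/4}. \tag{4.3}$$

*Comparison of classes.* Fix a node $u$ and a signature $s$. By (S2), the probabilities $p=\Pr[s_u(a)=s]$ and $p'=\Pr[s_u(a)=s_u(a')=s]$ do not depend on the distinct ordinary points $a,a'$. The frequencies of $s$ in two classes of this layer thus have mean square difference $2(p-p')/M$. Consequently, the empirical distributions of $s_u$ on the two classes have expected $\ell_1$-distance at most $\delta_2:=2^{\Delta m}\sqrt{2/M}$.

*Sampling.* Choose $\varphi$. For every node $u$ of $G$, choose independently a uniform point $a_u$ from the pool of its layer. Put each arc $e$ from $u$ to $v$ into $S_0$ independently, with probability $k_e(\mathcal R,s_u(a_u),s_v(a_v))$. Comparing the pools with the test of the single type of $e$ gives

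$$|\Pr[e\in S_0]-t_e|\le2\delta_2 .$$

Consider a constraint with $h$ arcs. Since $T$ is feasible, the product

$$\prod_{e\in H}X_e\prod_{g\in\operatorname{tr}(H)}(1-X_g)$$

vanishes on every transversal of its test. Replace the factors by their predictions one at a time. No two arcs of the constraint have the same ends, so each replacement changes the average over transversals by at most the cut norm in (4.3). Then replace the at most $h$ classes of the test by the pools. It follows that $S_0$ violates the constraint with probability at most $h(\delta_1+\delta_2)$.

Finally, we repair $S_0$. In a clique model, delete all arcs of violated constraints. In a path model, close $S_0$ under the constraints. An arc is affected only if $S_0$ violates a constraint within distance $n$ of it. The number of these constraints is bounded in terms of $n$, $\Delta$, and the model. For suitable $m$ and $M$, we thus obtain a random solution $S$ of $G$ with $|\Pr[e\in S]-t_e|\le\varepsilon$ for all $e$. Since $\|c\|_1=1$, we have $\mathbb E\,c(S)\ge c(T)-\varepsilon$. ∎

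Lemmas 4.3 and 4.4 prove Theorem 4.1.

### 4.2. Restricted systems

For restricted systems we shall need unbounded degree. On the other hand, only paths have to be counted, and expanders suffice for this. We use the dense model theorem for the cut norm [6, 26]. It says that for every $\eta>0$ there is a $\lambda>0$ with the following property. If $0\le f\le\nu$ are matrices with $\operatorname{avg}\nu=1$ and $\|\nu-1\|_\square\le\lambda$, then $\|f-k\|_\square\le\eta$ for some matrix $k$ with entries in $[0,1]$.

**Lemma 4.5.** *Fix $n$ and $\eta>0$. Given a restricted system $G$ with at most $n$ layers, one can construct in polynomial time a restricted instance $\widehat G$ with $\operatorname{lp}(\widehat G)\ge\operatorname{lp}(G)$ and $\operatorname{opt}(\widehat G)\ge\operatorname{opt}(G)$. For every solution $T$ of $\widehat G$, there is a random set $S\subseteq E$ with $\mathbb E\,c(S)\ge c(T)-\eta$ that contains any given banned path with probability at most $\eta$.*

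*Proof.* Let $M$ be a large constant, and let $p>M|E|$ be a prime of size $O(M|E|)$. Choose disjoint $M$-element sets $Q_e\subseteq\mathbb F_p$ for $e\in E$, and let $B=\mathbb F_p^{2n}$. Lift an arc $e$ from $u$ to $v$ to the pairs $((u,w),(v,w'))$ with

$$w'-w=s\,(1,t,\dots,t^{2n-1}),\qquad s\ne0,\quad t\in Q_e .$$

Any $2n$ of these vectors with distinct $t$ are linearly independent. So a path of lifts is determined by its ends.

For each banned path, choose a symbol $R$ from which its word is derivable, and forbid $R(a,b)$ for the ends $a,b$ of every lift of the path. Forbid also every atom, other than a loop, that does not lead upward. By the uniqueness of paths, (4.2) extends the fractional and integral solutions of $G$ to solutions of $\widehat G$.

Let $\nu_e$ be the indicator of the lifts of $e$ on $B\times B$, scaled to have average 1. A nonzero polynomial of degree less than $2n$ has fewer than $2n$ roots. Hence the nontrivial normalized eigenvalues of this Cayley graph have absolute value at most $(2n+1)/M$, and $\|\nu_e-1\|_\square\le(2n+1)/M$.

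Let $f_e$ be $\nu_e$ times the indicator of $T$. For large $M$, there is a matrix $k_e$ with entries in $[0,1]$ and $\|f_e-k_e\|_\square\le\eta/n$. Choose independent uniform points $w_u\in B$, and put each arc $e$ from $u$ to $v$ into $S$ independently with probability $k_e(w_u,w_v)$. The bound on $\mathbb E\,c(S)$ follows.

Along a banned path, the product of the $f_e$ vanishes. All row and column averages of $f_e$ and $k_e$ are at most 1. Replacing one $f_e$ by $k_e$ therefore changes the average of the product by at most $\eta/n$. ∎

## 5. Reductions from unique games

A *unique game* consists of a loopless multigraph, a finite label set $\Lambda$, and, for each edge, a bijection between the labels of its two ends. A labeling satisfies an edge if it respects this bijection. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The UGC implies that, for every $\eta>0$, each of the following pairs of cases is NP-hard to distinguish for some fixed $\Lambda$.

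**(U1)** The value is at least $1-\eta$, or it is at most $\eta$. Here the degrees are bounded in terms of $\eta$. This form follows by applying the degree reduction of [22] to both sides of a bipartite game.

**(U2)** Some labeling satisfies all edges at a fraction $1-\eta$ of the left vertices, or the value is at most $\eta$. Here the graph is bipartite and regular on the left [17].

### 5.1. Lists

Let $\mu_p$ be the distribution on subsets of $\Lambda$ that includes each label independently with probability $p$. The next lemma uses the technique of Dinur and Safra [7] and of Khot and Regev [17].

**Lemma 5.1.** *For all $\sigma,\delta>0$ and $s\ge2$ there is a $K$, independent of $\Lambda$, with the following property. To every pair $(\mathcal A,p)$ with $\mathcal A\subseteq2^\Lambda$, $\sigma\le p\le1-\sigma$, and $\mu_p(\mathcal A)\ge\delta$, one can assign a list of at most $K$ labels, compatibly with permutations of $\Lambda$. If at most $s$ such pairs satisfy*

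$$\sum_i(1-p_i)\ge1+\sigma\qquad\text{and}\qquad\bigcap_iA_i\ne\emptyset\quad\text{for all choices }A_i\in\mathcal A_i,$$

*then their lists have a common label.*

*Proof.* We may close each family under supersets. The *influence* of a label is the probability that switching it changes membership in the family. By Russo's formula, there is a $p'\in[p,p+\sigma/s]$ at which the influences sum to at most $s/\sigma$. Take the least such $p'$, and put $\beta=1/(4s)$.

By Friedgut's theorem [8], $\mathcal A$ differs in $\mu_{p'}$-measure less than $\beta\delta$ from a family that depends only on a set $J$ of at most $K_0(\sigma,\delta,s)$ labels. Some assignment to $J$ gives $\mathcal A$ conditional measure at least $1-\beta$. Indeed, otherwise every conditional measure $q$ would satisfy $\min(q,1-q)\ge\beta q$, and the error would be at least $\beta\delta$. By monotonicity, the assignment that includes all of $J$ has this property.

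Let the list consist of the labels of influence at least

$$\theta=\frac{\beta}{sK_0}\Big(\frac\sigma2\Big)^{sK_0}.$$

It has at most $K=s/(\sigma\theta)$ elements.

Suppose that the lists have no common label. Assign each label of $J^*=\bigcup_iJ_i$ to a family whose list omits it. We construct random sets $A_i$. Within $J^*$, the set $A_i$ omits exactly the labels assigned to $i$. Outside $J^*$, it has law $\mu_{p_i'}$. Since $\sum_i(1-p_i')\ge1$, we can couple these sets so that their intersection is empty.

If all of $J^*$ were included, $A_i$ would belong to $\mathcal A_i$ with probability at least $1-\beta$. Every assignment to $J^*$ has probability at least $(\sigma/2)^{sK_0}$. So omitting one assigned label lowers the conditional probability by at most $\beta/(sK_0)$. Thus $\Pr[A_i\in\mathcal A_i]\ge1-2\beta$. With probability at least $1/2$, every $A_i$ belongs to its family, a contradiction. ∎

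### 5.2. The reductions

**Theorem 5.2.** *Assume the UGC. Let $G$ be a weighted or restricted system, and let $0<2\varepsilon<\operatorname{lp}(G)-\operatorname{opt}(G)$. Among instances $J$ of the same kind with $c^+(J)=c^+(G)$, it is NP-hard to distinguish $\operatorname{opt}(J)\ge\operatorname{lp}(G)-\varepsilon$ from $\operatorname{opt}(J)\le\operatorname{opt}(G)+\varepsilon$.*

*Proof.* Number the nodes of $G$ as $1,\dots,n$ so that all arcs lead upward. Choose small rationals $\sigma,\delta>0$, and replace an optimal fractional solution $x$ by $(1-4\sigma)x+\sigma\mathbb 1$. This costs at most $5\sigma$. Now $\sigma\le x_e\le1-\sigma$, and every constraint satisfies

$$\sum_{e\in H}(1-x_e)+\sum_{g\in\operatorname{tr}(H)}x_g\ge1+\sigma. \tag{5.1}$$

Let $K$ be given by Lemma 5.1, with $s$ the largest number of arcs in a constraint.

*Weighted systems.* Give each node $i$ a block of $\ell$ consecutive *positions* in $\{1,\dots,n\ell\}$, with the blocks in the order of the nodes. Take a game as in (U1), and let $b_1,\dots,b_{n\ell}$ be a stationary random walk in its graph. Along any walk, we identify the label sets by means of the edge bijections.

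We define a system $G'$. Its nodes are the pairs $(p,b)$ of a position and a vertex of the game, and $p$ is the layer. It has an arc $(e,p,q,W,Z)$ for

- each arc $e$ of $G$, say from $i$ to $j$;
- all positions $p$ in block $i$ and $q$ in block $j$;
- each walk $W=(b_p,\dots,b_q)$ and each set $Z$ of labels.

This arc leads from $(p,b_p)$ to $(q,b_q)$ and has the symbol and orientation of $e$. Its weight is $c_e\,\ell^{-2}\Pr[W]\,\mu_{x_e}(Z)$.

To form a constraint of $G'$, take a constraint of $G$, a position for each of its nodes, and a walk that spans these positions. Give each arc its segment of the walk and a set $Z_e$, subject to $\bigcap_{e\in H}Z_e\subseteq Z_g$ if $g$ is the transitive element, and to $\bigcap_{e\in H}Z_e=\emptyset$ if there is none.

The system $G'$ has bounded degree and $n\ell$ layers, and $c^+(G')=c^+(G)$. We let $J$ be the instance given by Theorem 4.1. It remains to estimate $\operatorname{opt}(G')$.

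Given a labeling $\lambda$, let $S_\lambda$ consist of the arcs for which $\lambda$ satisfies every edge of $W$ and $\lambda(b_p)\in Z$. The segments of the premises of a constraint cover its whole walk, so $S_\lambda$ is feasible. If $\lambda$ satisfies a fraction $1-\eta$ of the edges, then

$$c(S_\lambda)\ge cx-n\ell\eta. \tag{5.2}$$

Now let the game have value at most $\eta$, and let $S$ be a solution of $G'$. To each $(e,p,q,W)$ associate the family $\mathcal A=\{Z:(e,p,q,W,Z)\in S\}$. If $\mu_{x_e}(\mathcal A)\ge\delta$, its *positive list* is the list of $(\mathcal A,x_e)$. If $\mu_{x_e}(\mathcal A)\le1-\delta$, its *negative list* is the list of $(\{\Lambda\setminus Z:Z\notin\mathcal A\},\,1-x_e)$. Undefined lists are empty.

Call the walk $b_1,\dots,b_{n\ell}$ *good* if the positive lists of any two segments without a common position are disjoint. Consider $(e,p,q)$ and $(e',p',q')$ with $q<p'$. Given the edge $b_qb_{q+1}$, the two remaining parts of the walk are independent, and each depends only on its own end of that edge.

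Let every vertex of the game toss a coin to play the role of $b_q$ or of $b_{q+1}$. It then samples its part of the walk and takes a random label from the resulting list. If the two lists meet with probability $\zeta$, this labeling satisfies an expected fraction at least $\zeta/(4K^2)$ of the edges. So the walk fails to be good with probability at most $4K^2|E|^2\ell^4\eta$.

Fix a good walk, and choose a uniform position $p_i$ in every block. Let $z_e$ be the $\mu_{x_e}$-measure of the family selected for $e$. Averaged over all walks and positions, $cz$ equals $c(S)$. Say that a constraint of $G$ *fails* if $z_e\ge\delta$ for all its premises and $z_g\le1-\delta$ for its transitive element, if any. In that case, by (5.1) and Lemma 5.1, the positive lists of the premises and the negative list of the transitive element have a common label.

The second lowest node $j$ of a constraint has an entering premise $e$ and a leaving premise $f$. The constraint also has an arc $g$ that is not incident with $j$. Fix all positions other than $p_j$, and suppose that the constraint fails for two values $p_j<p_j'$. The common label for $p_j$ is on the positive list of $e$ for a segment ending at $p_j$. The common label for $p'_j$ is on the positive list of $f$ for a segment starting at $p_j'$. These labels differ, because the walk is good. Both are on the same list of $g$. Hence the constraint fails with probability at most $K/\ell$.

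If no constraint fails, then $\{e:z_e\ge t\}$ is a solution of $G$ for every $t\in[\delta,1-\delta]$. Integrating over $t\in[0,1]$ gives $cz\le\operatorname{opt}(G)+2\delta$. If $G$ has $h$ constraints, we conclude that

$$c(S)\le\operatorname{opt}(G)+2\delta+hK/\ell+4K^2|E|^2\ell^4\eta .$$

Choosing first $\sigma$ and $\delta$, then $\ell$, and then $\eta$ completes this case.

*Restricted systems.* Take a game as in (U2), with left side $L$. The system $G'$ has the same nodes as $G$. Each arc $e$ is replaced by parallel arcs $(e,b,Z)$, for $b\in L$ and $Z\subseteq\Lambda$, of weight $c_e\mu_{x_e}(Z)/|L|$. Let $e_1,\dots,e_r$ be a banned path of $G$, and let $b_1a,\dots,b_ra$ be edges of the game at a right vertex $a$. We ban the path of the arcs $(e_i,b_i,Z_i)$ whenever the sets $Z_i$, transported to $a$, have empty intersection. Let $J$ be the instance of Lemma 4.5, with an error $\eta'$ that is chosen last.

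In the first case of (U2), take the arcs $(e,b,Z)$ for which all edges at $b$ are satisfied and $\lambda(b)\in Z$. This is a solution of weight at least $cx-\eta$.

In the second case, let $T$ be a solution of $J$, and let $S$ be the random set of Lemma 4.5. Choose a right vertex $a$ with probability proportional to its degree, and choose independently an edge $b_ea$ for each $e\in E$. The number of banned paths defined by these edges is bounded in terms of $G$ and $\Lambda$. For small $\eta'$, the set $S$ contains one of them with probability at most $\delta$.

Let $S^*$ be the set of arcs $e$ of $G$ for which $\{Z:(e,b_e,Z)\in S\}$ has $\mu_{x_e}$-measure at least $\delta$. Suppose that $S$ contains none of these paths, but $S^*$ contains a banned path of $G$. By Lemma 5.1, the lists of two distinct arcs $e,e'$ then meet at $a$.

For fixed $S$, $e$, and $e'$, this has probability at most $K^2\eta$. To see this, label each left vertex from its list for $e$, and each right vertex from the list for $e'$ of a random neighbor. Consequently,

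$$c(T)\le\operatorname{opt}(G)+2\delta+|E|^2K^2\eta+\eta',$$

which completes the proof. ∎

Theorem 2.3 follows from Lemma 3.2 and Theorem 5.2, each applied with $\varepsilon/2$.

## 6. Valid inequalities

The reduction for weighted systems is local. It therefore also gives an unconditional bound for cutting planes.

**Theorem 6.1.** *Let $I$ be a weighted instance of a path or clique model, and let $\varepsilon>0$. There are $\kappa>0$ and arbitrarily large weighted instances $J$ with $c^+(J)=c^+(I)$ and $\operatorname{opt}(J)\le\operatorname{opt}(I)+\varepsilon$ that have the following property. Let $N$ be the number of atoms of $J$. Add to its relaxation all valid inequalities with at most $N^\kappa$ nonzero coefficients, and then take $\lfloor N^\kappa\rfloor$ Gomory–Chvátal closures. The optimum is still at least $\operatorname{lp}(I)-\varepsilon$.*

*Proof.* Charikar, Makarychev, and Makarychev [3] prove the following. For every $\eta>0$, there are $\kappa_0>0$ and arbitrarily large unique games of value at most $\eta$, with a fixed label set and bounded degree. If such a game has $h$ vertices, then every set of at most $h^{\kappa_0}$ vertices carries a distribution of labelings. These distributions are consistent under restriction, and they satisfy a random edge with probability at least $1-\eta$.

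Apply Lemma 3.2 and the weighted reduction to such a game, and call the result $J$. The bound on $\operatorname{opt}(J)$ was proved above. Lemma 4.3 turns each set $S_\lambda$ into a loopless solution $T_\lambda$ of $J$. The number of layers and the degrees are bounded, so the membership of an atom in $T_\lambda$ depends on boundedly many labels. Let $y$ be the vector of membership probabilities under the local distributions.

As in (5.2), we can arrange that $cy\ge\operatorname{lp}(I)-\varepsilon/2$. For some $s=\Omega(h^{\kappa_0})$, the restriction of $y$ to any $s$ atoms is a convex combination of restrictions of loopless solutions.

From now on, we work in the subspace in which all loops vanish. The cube $[0,1/4]$ in the remaining coordinates lies in the convex hull of the loopless solutions. Indeed, one may take a random directed cut and retain its atoms independently with suitable probabilities. For a small $\delta>0$, let $C_\rho$ be the $\ell_\infty$-ball of radius $\rho$ about $(1-\delta)y+(\delta/8)\mathbb 1$. Then $C_{\delta/8}$ satisfies every inequality on at most $s$ of these coordinates that is valid for the loopless solutions. In particular, it lies in the strengthened relaxation if $N^\kappa\le s$.

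We finish with an argument in the style of [5]. Suppose that the current closure contains $C_\rho$, where $1/s\le\rho\le\delta/8$, and satisfies $ax\le\beta$ with $a$ integral. Disregard the coefficients of loops. If $\|a\|_1\le s$, then $ax\le\lfloor\beta\rfloor$ holds on $C_{\delta/8}$. Otherwise, $ax\le\beta-1$ holds on $C_{\rho-1/s}$. So the next closure contains $C_{\rho-1/s}$, and the center survives $\lfloor\delta s/8\rfloor$ rounds. Its value is at least $cy-2\delta$, and $N=O(h^2)$. ∎

For a fixed model, the cutting plane proofs in [23] give depth $O(\log N)$ to all generalized cycle, clique, antihole, and antiweb inequalities and to all odd partition inequalities. Thus these classes, even together, do not lower the integrality ratio for weighted instances.

## 7. Special polytopes

By sections 3 and 4, instances and systems have the same integrality ratio. Gaps are much easier to find in systems, as the following two cases show.

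### 7.1. The transitive subdigraph polytope

Given a digraph with nonnegative arc weights, we seek a transitive subdigraph of maximum weight. In the *transitive acyclic subdigraph problem* [23, section 7.1], the subdigraph must also be acyclic, and the relaxation has the additional constraints $x_{uv}+x_{vu}\le1$.

For $k\ge3$, consider the following experiment. First choose a probability distribution $\nu$ on $\{0,\dots,k-1\}$ at random, and then draw $h$ and $h'$ independently from $\nu$. Let $\alpha_k$ be the largest $\alpha$ for which some such experiment satisfies

$$\Pr[h'-h\ge\ell]\ge\alpha\,(1-\ell/k)\qquad\text{for }\ell=1,\dots,k-1. \tag{7.1}$$

**Theorem 7.1.** *The limit $\gamma=\lim_{k\to\infty}1/\alpha_k$ exists, and*

$$9/4\le\gamma\le8-4\sqrt2<2.344 .$$

*For nonnegative weights, the transitive and the transitive acyclic subdigraph problem both have integrality ratio $\gamma$. For every $\varepsilon>0$, both have a deterministic polynomial time $(\gamma+\varepsilon)$-approximation algorithm. Under the UGC, every constant factor smaller than $\gamma$ is NP-hard to achieve, even on acyclic digraphs.*

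*Proof.* Let $x$ be an optimal fractional solution, extended by zero to the missing arcs. Put $\ell_{uv}=\max\{1,\lceil k(1-x_{uv})\rceil\}$. The transitivity constraints give $\ell_{uw}\le\ell_{uv}+\ell_{vw}$ for distinct $u,v,w$. Choose $\nu$ as in (7.1), draw independent heights $h_v$ from it, and retain $(u,v)$ if $h_v-h_u\ge\ell_{uv}$.

The result is transitive and acyclic, and it contains no missing arc. Each arc is retained with probability at least $\alpha_k(x_{uv}-1/k)$. Since $x\equiv1/2$ on the arcs is feasible, the expected weight is at least $\alpha_k(1-2/k)\,cx$. For fixed $k$, Carathéodory's theorem lets us use a fixed finite list of distributions $\nu$, and these can be made rational at an arbitrarily small loss. The method of conditional expectations then makes the algorithm deterministic.

For the lower bound, the minimax theorem gives a probability vector $w$ such that every $\nu$ satisfies

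$$\sum_\ell w_\ell\Pr_\nu[h'-h\ge\ell]\le\alpha_k\beta,\qquad\text{where }\beta=\sum_\ell w_\ell(1-\ell/k).$$

We may take $w$ rational, at an arbitrarily small loss.

Form a restricted system on the nodes $1,\dots,2^d$. For all $i<j$, it has parallel arcs from $i$ to $j$ of lengths $1,\dots,k-1$. Ban all paths of total length at least $k$. The arc of length $\ell$ gets the weight $\omega_{ij}w_\ell$, where $\omega$ is a multiscale distribution like that of [10]. To sample from $\omega$, choose one of the $d$ dyadic scales uniformly, then a uniform dyadic interval $Q$ of this scale, and then uniform nodes $i$ and $j$ in its left and right halves. Giving each arc the value $1-\ell/k$ yields a fractional solution of value $\beta$.

Given an integral solution, let $h_j\le k-1$ be the largest total length of one of its paths that ends at $j$. Each of its arcs satisfies $h_j-h_i\ge\ell$. Let $\nu_Q$ be the distribution of the heights on $Q$. Along a random descending chain of dyadic intervals, $\nu_Q$ is a martingale in the Euclidean unit ball. Hence the distribution on either half of $Q$ has expected $\ell_1$-distance at most $\sqrt{k/d}$ from $\nu_Q$. The solution therefore has weight at most $\alpha_k\beta+2\sqrt{k/d}$.

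Take $d$ large, and then apply Lemma 4.5 with a small $\eta$. It produces an acyclic digraph. Together with the rounding, this shows that the integrality ratio $\rho$ of either problem satisfies

$$\frac1{\alpha_k}\le\rho\le\frac1{\alpha_k(1-2/k)} .$$

So the limit exists and equals $\rho$. Theorem 5.2, applied to the same systems, gives the hardness.

It remains to bound $\gamma$. Let $h$ be $0$ with probability $1/4$, be $k-1$ with probability $1/4$, and be uniform otherwise. With $t=1-\ell/k$, we have

$$\Pr[h'-h\ge\ell]\ge\frac1{16}+\frac t4+\frac{t^2}8\ge\frac{2+\sqrt2}8\,t .$$

Hence $\gamma\le8-4\sqrt2$.

Next let $k=2m$, and cut the integers into blocks of length $m$ at a random offset. Two heights are separated with probability $\min\{|h-h'|,m\}/m$. The heights meet at most three blocks, so two independent draws from any $\nu$ are separated with probability at most $2/3$. Summing (7.1) over $\ell\le m$ gives

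$$\alpha_k\,\frac{3m-1}4\le\frac12\,\mathbb E\min\{|h-h'|,m\}\le\frac m3 .$$

Hence $\gamma\ge9/4$. ∎

### 7.2. The $K_r$-free subgraph polytope

Given a graph with nonnegative edge weights, the *$K_r$-deletion problem* asks for an edge set of minimum weight that meets every copy of $K_r$. With $y=\mathbb 1-x$, its relaxation is

$$\min\{cy:\ y\ge0,\ y(H)\ge1\text{ for all copies }H\text{ of }K_r\}.$$

**Theorem 7.2.** *For every fixed $r\ge3$, the weighted $K_r$-deletion problem has integrality ratio $\lfloor r^2/4\rfloor$ and can be approximated within this factor in polynomial time. Under the UGC, every smaller constant factor is NP-hard to achieve.*

*Proof.* Let $a=\lfloor r/2\rfloor$ and $b=\lceil r/2\rceil$, so that $ab=\lfloor r^2/4\rfloor$.

For the upper bound we follow [19, 27]. As long as an optimal fractional solution has an edge with $y_e\ge1/(ab)$, delete this edge and solve again. Its cost is at most $ab$ times the decrease of the linear optimum.

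When no such edge is left, every copy of $K_r$ has more than $ab$ edges in $E^+=\{e:y_e>0\}$, so these edges do not form a bipartite graph. Find a cut that contains at least half the weight of $E^+$, and delete the other edges of $E^+$. This destroys all copies. By complementary slackness, $c(E^+)\le\binom r2cy$. The last step thus costs at most $\frac12\binom r2cy\le ab\,cy$.

For the lower bound, take two sets of $m$ nodes, with each node in a layer of its own. Join every node of one set to every node of the other by an arc of weight 1. For each choice of $a$ nodes from the first set and $b$ nodes from the second, complete their $ab$ arcs to a copy of $K_r$ by *new* arcs of weight $m^2$. List only these copies as constraints.

Setting $y=1/(ab)$ on the arcs of weight 1 and $y=0$ elsewhere costs $m^2/(ab)$. An integral solution either deletes a heavy arc or leaves a bipartite graph without a complete subgraph on $a$ nodes of the first set and $b$ of the second. By the Kővári–Sós–Turán theorem, it costs at least $(1-o(1))m^2$. After normalizing the weights, Theorem 4.1 gives the integrality ratio and Theorem 5.2 gives the hardness. ∎

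## 8. Concluding remarks

Theorem 2.3 does not extend to arbitrary rules. Suppose that two consecutive arcs are prohibited and have no transitive element. The solutions are then the subsets of directed cuts. On complete digraphs the ratio between the linear and the integer optimum tends to 2, whereas semidefinite programming achieves a factor below 1.26 [9].

Our results also do not cover undirected transitivity, and hence clique partitioning, because Lemma 3.2 and the amalgamation in (4.1) use the direction of the rules. It would be interesting to characterize the rule sets for which the initial relaxation is optimal.

Finally, Corollary 2.4 concerns the optimal value. We gave matching algorithms that construct solutions only for the problems of section 7, and we do not know a closed form for $\gamma$.
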